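# Two-Path Designs and the Value of Sequential Side Information in Acyclic Shortest Path Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent must cross an acyclic graph with $m$ independent, subexponential edge weights. It may consult side information, whose quantity is the variance of its estimate of the weights. We show that if all paths have the same mean length, then at every capacity an $\Omega(1/\log m)$ fraction of the optimal value of information is obtained by comparing successive segments of just two paths. The design can be found in polynomial time, and the order $\log m$ is optimal for such designs. For unequal means we give upper and lower performance bounds of a common form. For Gaussian weights and equal path means, we prove that arbitrary side information, including information gathered en route, is worth at most $O(\log m/\log\log m)$ times as much as linear measurements fixed in advance. This order is also optimal.**

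***Index Terms*—Adaptivity gap, chaining, estimation, shortest paths, value of information.**

## I. Introduction

An agent that must choose a route through a graph with random edge weights benefits from learning about those weights. When it can learn only a limited amount, it must decide what to measure, and whether to fix its measurements in advance or choose them as it travels.

Rinehart and Dahleh [1] formulated this problem, taking the variance of the agent's estimate as the quantity of information. They bounded the value of capacity $C$ by $\sqrt C$ times the radius of the path polytope, and they proposed concentrating the information on two paths. They closed by asking how information received during travel compares with information received upfront. Their bounds do not show how good the two-path strategy is, since the radius bound can exceed the true value by a factor polynomial in the number $m$ of edges.

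In this paper we determine the worst-case order of both comparisons for acyclic graphs with independent weights and equal path means.

- For subexponential weights, two paths come within a factor $O(\log m)$ of all side information of the same capacity (Theorem 1). Suitable paths and sensors can be chosen in polynomial time (Theorem 3).
- For Gaussian weights, upfront linear measurements come within a factor $O(\log m/\log\log m)$ of all side information of the same capacity (Theorem 4).
- One family of graphs attains both orders, and it does so with linear measurements made en route (Example 1).

When the variances are equal, the second factor drops to $(\log m)^{1/2+o(1)}$. For unequal means we bound the optimal performance on both sides by one two-path expression (Theorem 2), although this does not give a ratio of values.

Classical bounds on the expected length of an extremal path use marginal distributions, moments, or a recursion over the graph [2]–[4]. They are one-sided for independent weights. Information received en route is bounded in [5], and a sequential measurement policy is developed in [6]. We know of no earlier determination of the ratio between the sequential and upfront values. In [7], a Gaussian variance budget is allocated to maximize an expected maximum, or a sum of maxima over explicitly listed sets. Our sets of paths are exponentially large, and each edge can supply only limited variance.

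For general Gaussian processes, the majorizing measure theorem [8] and Liu's rate-distortion integrals [9], [10] are sharp up to constants, with [10] allowing a mutual information constraint. Here those formulas would involve distributions on all paths, and they do not identify a linear design. We use chaining with entropies, as in [9] and [11]. The new ingredient is a multiscale code for a random path whose cost, summed over all scales, is only $O(\log m)$. The telescoping behind it recalls the tree embeddings of [12], but it uses reachability in place of a metric.

Section II gives the formulation. Section III presents the graph characterization and the code. Section IV derives the performance bounds and the algorithm, and Section V treats the Gaussian case. Section VI gives the extremal examples, and Section VII concludes.

## II. Definitions, Notation, and Formulation

### A. Graphs and Weights

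Let $G$ be a directed acyclic graph with $m\ge2$ edges, each lying on a path from $s$ to $t$. Paths are identified with their 0–1 edge vectors, and $P_{uv}$ is the set of paths from $u$ to $v$.

*Assumption 1:* The weights are $W=\mu+SZ$, where $S=\mathrm{diag}(\sigma_e)$ and $\sigma_e>0$. The $Z_e$ are independent, with mean $0$, variance $1$, and $\mathbb E\exp(|Z_e|/\alpha)\le2$.

Independent log-concave weights satisfy this with a universal $\alpha$. Throughout, $K$ is a constant that depends only on $\alpha$ and may change from line to line. We write $\sigma_{\max}=\max_e\sigma_e$. The graph is *balanced* if all paths in $P_{st}$ have the same mean length.

### B. Side Information

Side information is any random variable $Y$ jointly distributed with $W$. Put $\hat W=\mathbb E[W|Y]$ and $\mathrm{VAR}[\hat W]=\mathbb E\|\hat W-\mu\|^2$. As in [1], the optimal performance under capacity $C$ is

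$$J(C)=\inf\Big\{\mathbb E\min_{p\in P_{st}}p^T\hat W:\ \mathrm{VAR}[\hat W]\le C\Big\}.\tag{1}$$

The *value* of this capacity is $V(C)=J(0)-J(C)$. We assume that $C>0$ and $|P_{st}|\ge2$. The path chosen by the agent is denoted by $A$ and is a function of $Y$.

For Gaussian weights we consider two smaller classes.

- *Upfront linear information* consists of linear measurements with Gaussian noise, fixed in advance. It yields $\hat W\sim N(\mu,\Lambda)$ for any chosen $0\preceq\Lambda\preceq S^2$ with $\mathrm{Tr}\,\Lambda\le C$. Its optimal value is $V_G(C)$.
- *Sequential information* lets the agent choose each such measurement during travel, in the light of earlier outcomes. The capacity constraint applies to the whole record. Its optimal value is $V_S(C)$.

Clearly $V_G\le V_S\le V$.

### C. Background Results

Entropy $H$ and mutual information $\mathrm{MI}$ are in nats. Assumption 1 gives $\ln\mathbb Ee^{xZ_e}\le Kx^2$ for $|x|\le1/K$.

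For standard Gaussian $Z$ and a finite set $\mathcal T$, let $w(\mathcal T)=\mathbb E\max_{y\in\mathcal T}y^TZ$. We use two standard facts [8], [13].

- *Concentration:* If $f$ is $\rho$-Lipschitz, then $\ln\mathbb Ee^{x(f(Z)-\mathbb Ef)}\le x^2\rho^2/2$. Hence $k$ such functions satisfy $\mathbb E\max_i f_i\le\max_i\mathbb Ef_i+\rho\sqrt{2\ln k}$.
- *Sudakov's inequality:* If $\mathcal T$ contains $n$ points at mutual distances at least $\rho$, then $w(\mathcal T)\ge\rho\sqrt{\ln n}/K$.

We also use the conditional *strong functional representation lemma* [14, Theorem 1 and (2)]. Given finite random variables $(A,L,L')$, one can realize $L$ as a function of $(A,L',\xi)$, with $\xi$ independent of $(A,L')$, so that
$$H(L|L',\xi)\le K\big(\mathrm{MI}(A;L|L')+1\big).$$

The last tool is a standard selection bound (compare [15]).

*Lemma 1:* Let $N$ be a finite random variable, and let $\ln\mathbb Ee^{f_n(Z)}\le g_n$ for each $n$. For any event $\Omega$ of positive probability,
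$$\mathbb E[f_N(Z)-g_N\,|\,\Omega]\le H(N|\Omega)+\ln(1/\mathbb P(\Omega)),$$
where $H(N|\Omega)$ is the entropy of the law of $N$ given $\Omega$.

*Proof:* Let $\pi_n=\mathbb P(N=n|\Omega)$. Then $\mathbb E[\pi_Ne^{f_N-g_N}|\Omega]\le\sum_n\pi_n/\mathbb P(\Omega)$. Take logarithms and apply Jensen's inequality. ■

## III. Graph Characterization by Pairs of Paths

### A. Chains

For paths $p,q$ with common endpoints and a budget $c\ge0$, define

$$R_{pq}(c)=\Big(\sum_e|p_e-q_e|\min\{\sigma_e^2,c\}\Big)^{1/2}.\tag{2}$$

*Definition 1 (Chain):* A chain from $v_0$ to $v_k$ is a sequence of blocks $(p_i,q_i,c_i)$, where $p_i,q_i\in P_{v_{i-1}v_i}$, $v_{i-1}\ne v_i$, and $c_i\ge0$. Its gain, cost, and mean are
$$\text{gain}=\sum_iR_{p_iq_i}(c_i),\qquad \text{cost}=\sum_ic_i,\qquad \text{mean}=\tfrac12\sum_i\mu^T(p_i+q_i).$$

A chain is thus a pair of paths cut at some of their common vertices. Chains run from $s$ to $t$ unless stated otherwise. Our graph characterization is
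$$\Phi(C)=\max\{\text{gain}:\ \text{cost}\le C\}.$$
Dividing all budgets by $x\ge1$ divides the gain by at most $\sqrt x$. Hence any chain of cost $xC$ has

$$\text{gain}\le\Phi(C)\max\{1,\sqrt x\}.\tag{3}$$

For unequal means, let $B_\kappa(C)$ be the minimum of $\mathbb E[\text{mean}-\kappa\,\text{gain}]$ over random chains of expected cost at most $C$. Budgets above $\sigma_{\max}^2$ are useless, so the set of chains may be taken compact. Lagrange duality gives

$$B_\kappa(C)=\sup_{\lambda>0}\ \min_{\text{chains}}\{\text{mean}-\kappa\,\text{gain}+\kappa\lambda(\text{cost}-C)\}.\tag{4}$$

### B. Sensors for a Chain

*Lemma 2:* For every chain there is side information, consisting of one bit per block, with $\mathrm{VAR}[\hat W]\le\text{cost}$ and performance at most $\text{mean}-\text{gain}/K$. For Gaussian weights, one upfront linear measurement per block achieves $\text{mean}-\text{gain}/\sqrt{2\pi}$ within the same capacity.

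*Proof:* Different blocks use disjoint edges, so it suffices to treat one block $(p,q,c)$ with $R=R_{pq}(c)>0$. Set
$$h_e=\frac{(p_e-q_e)\min\{\sigma_e^2,c\}}{\sigma_eR}.$$
Then $\|h\|\le1$, $\|Sh\|^2\le c$, and $(p-q)^TSh=R$. The agent will take $q$ if $Y>0$ and $p$ otherwise.

In the Gaussian case, let $Y$ be $h^TZ$ plus independent noise of variance $1-\|h\|^2$. Then $Y\sim N(0,1)$ and $\mathbb E[Z|Y]=hY$, which gives the claim.

In general, let $Y\in\{-1,1\}$ have conditional mean $\frac12(\tanh h^TZ-\mathbb E\tanh h^TZ)$. Then $Y$ is a fair sign, so $\mathbb E[Z|Y]=\beta Y$ with $\beta=\mathbb E[ZY]$. Exchanging $Z_e$ with an independent copy $Z_e'$ gives
$$\beta_e=\gamma_eh_e,\qquad\gamma_e=\tfrac14\mathbb E\big[(Z_e-Z_e')^2\tanh'(\zeta)\big],$$
where $\zeta$ lies between the two values of $h^TZ$.

Clearly $\gamma_e\le1/2$. The sum $\sum_{f\ne e}h_fZ_f$ lies in $[-2,2]$ with probability at least $3/4$. Also $\mathbb E[(Z_e-Z_e')^2;\,|Z_e|,|Z_e'|\le K]\ge1$ for large $K$. Therefore $\gamma_e\ge1/K$. It follows that $\|S\beta\|^2\le c$ and that the saving is $\frac12(p-q)^TS\beta\ge R/K$. ■

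### C. Encoding a Random Path

Consider any acyclic graph with $m'\ge2$ edges and a random path $A$ from a source to a sink. Suppose the vertices carry a potential $\psi\in[0,U]$ that vanishes at the source and does not decrease along edges. Extend every such path by a dummy first edge coming from potential $-\infty$ and a dummy last edge going to potential $+\infty$.

An edge from $u$ to $v$ *crosses* $\tau$ if $\psi(u)\le\tau<\psi(v)$. Exactly one edge of $A$ crosses each real $\tau$; call it $X_\tau$. Let $P(a,b)$ be the set of paths with first edge $a$ and last edge $b$. Write $a\preceq b$ if this set is nonempty, allowing $a=b$.

Given a shift $\theta\in(0,U]$, divide $(-\theta,2U-\theta]$ dyadically. The resulting half-open intervals of length $\delta_j=2U2^{-j}$ are the *windows* of level $j$. The parent of a window $I$ is $I^+$.

Revealing $X_\tau$ in each window could cost $\ln m'$ per window at every level. We instead reveal an edge somewhat before the window and an edge somewhat after it. Neither need lie on $A$.

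*Lemma 3:* For every $D\ge1$ there are a shift $\theta$ and *labels* $L_I=(a_I,b_I)$, for the windows of levels $0,\dots,D$, with the following properties.

1. Each label is a function of $A$, and the label of level $0$ is the pair of dummy edges.
2. If $I=(\tau,\tau+\delta]$, then $a_I$ crosses $\tau-\delta$, $b_I$ crosses $\tau+3\delta$, $a_I\preceq X_\tau$, and $X_{\tau+2\delta}\preceq b_I$.
3. Summing over the windows of levels $1,\dots,D$,

$$\sum_I|I|\,H(L_I|L_{I^+})\le KU(\ln m'+D).\tag{5}$$

*Proof:* For $\tau\le\tau'$, let $\iota(\tau,\tau')$ be the minimum of $\mathrm{MI}(a;b)$ over random pairs such that $a$ has the law of $X_\tau$, $b$ has the law of $X_{\tau'}$, and $a\preceq b$ almost surely. Then $0\le\iota\le\ln(m'+2)$, and $\iota$ vanishes unless $0\le\tau\le\tau'<U$.

Enlarging the interval cannot increase $\iota$. Indeed, extend an optimal pair backward and forward using the conditional laws of $X$, and apply the data processing inequality.

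We first construct randomized labels. Draw $a_I$ given $X_\tau$ so that $(a_I,X_\tau)$ attains $\iota(\tau-\delta,\tau)$. Draw $b_I$ given $X_{\tau+2\delta}$ so that this pair attains $\iota(\tau+2\delta,\tau+3\delta)$. Make all draws independent given $A$. Property 2 then holds.

Write $L_I=(a,b)$ and $L_{I^+}=(a',b')$. By conditional independence,
$$\begin{aligned}\mathrm{MI}(A;L_I|L_{I^+})&\le H(a|b')+H(b|a')-H(a|A)-H(b|A)\\&=\mathrm{MI}(A;a)-\mathrm{MI}(a;b')+\mathrm{MI}(A;b)-\mathrm{MI}(a';b).\end{aligned}$$
The parent begins at some $\tau_0\in\{\tau-\delta,\tau\}$. Thus $a'$ and $b'$ have the laws of $X_{\tau_0-2\delta}$ and $X_{\tau_0+6\delta}$. Moreover $a\preceq b'$ and $a'\preceq b$, by way of $A$. The last display is therefore at most
$$f_\delta(\tau)=\big[\iota(\tau-\delta,\tau)-\iota(\tau-\delta,\tau+7\delta)\big]+\big[\iota(\tau+2\delta,\tau+3\delta)-\iota(\tau-5\delta,\tau+3\delta)\big].$$
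Both brackets are nonnegative.

Put $\bar\iota(\delta)=\int\iota(\tau,\tau+\delta)\,d\tau\le U\ln(m'+2)$, and choose $\theta$ uniformly. For $j\ge1$ the length $\delta_j$ divides $U$. Hence the mean of $\delta_j\sum f_{\delta_j}(\tau)$, summed over the windows of level $j$, is at most
$$\int f_{\delta_j}=2\big(\bar\iota(\delta_j)-\bar\iota(8\delta_j)\big).$$
These terms telescope over $j$. For some $\theta$, therefore,
$$\sum_I|I|\,\mathrm{MI}(A;L_I|L_{I^+})\le6U\ln(m'+2).$$

Now regenerate the labels from the top down by the functional representation lemma, using independent variables $\xi_I$. Each triple $(A,L_{I^+},L_I)$ keeps its law. Since $\sum_I|I|=2UD$, (5) holds with the entropies further conditioned on all the $\xi_I$. These variables are independent of $A$, so we may fix values for which (5) and property 2 hold. ■

We record two consequences. First, let $\eta_j$ be the joint entropy of all labels of levels at most $j$. The chain rule and $\sum_{j\ge i}\delta_j\le2\delta_i$ give

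$$\sum_{j=0}^D\delta_j\eta_j\le KU(\ln m'+D).\tag{6}$$

Second, the portion of $A$ from $X_\tau$ to $X_{\tau+2\delta}$ extends to a member of $P(a_I,b_I)$. We call this path the *splice* of $A$ at $I$. Members of $P(a_I,b_I)$ differ only between the end of $a_I$ and the start of $b_I$, where the potential rises by at most $4\delta$.

## IV. Performance Bounds and Information Optimization

### A. A Chaining Bound

We begin by showing that a bound on all two-path comparisons controls every strategy.

*Proposition 1:* Suppose that edge lengths $\ell\ge0$ and a number $\lambda>0$ satisfy

$$R_{pq}(c)\le\lambda c+\tfrac12\ell^T(p+q)\tag{7}$$

for all $c\ge0$ and all paths $p,q$ with common endpoints. Let $p^0$ minimize $\ell^Tp$ over $P_{st}$. Let $\Omega$ be an event of positive probability, determined by $A$, on which $\ell^TA\le T$, where $T>0$. Then

$$\mathbb E[(p^0-A)^TSZ\,|\,\Omega]\le KT\ln\frac m{\mathbb P(\Omega)}+\lambda\,\mathbb E\big[\|\hat W-\mu\|^2\,\big|\,\Omega\big].\tag{8}$$

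*Proof:* Expectations and entropies in this proof are conditional on $\Omega$.

*Step 1: Labels.* Round each $\ell_e$ up to a multiple of $T/m$. Then (7) persists, and $\ell^TA,\ \ell^Tp^0\le U:=2T$.

Form the time-expanded graph. Its vertices are the pairs $(v,\tau)$, with potential $\tau$, for multiples $\tau$ of $T/m$ in $[0,U]$. An edge $e$ from $u$ to $v$ gives edges from $(u,\tau)$ to $(v,\tau+\ell_e)$. Join all copies of $t$ to a new sink of potential $U$. This graph has $O(m^2)$ edges.

Apply Lemma 3, with $D=\lceil\log_2m\rceil$, to the lift of $A$ starting at $(s,0)$. For each possible label $(a,b)$, fix a *reference path* in $P(a,b)$. We identify paths with their projections to $G$.

*Step 2: Approximations.* Number the edges of $G$ so that the numbers increase along every path. Divide $\{1,\dots,2^D\}$ dyadically into *ranges*. For a range $F$, put
$$\ell_F=\sum_{e\in F}\ell_eA_e,\qquad t_F=\sum_{e<\min F}\ell_eA_e.$$
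For $j\ge1$, let $\mathcal F_j$ be the partition into maximal ranges that are singletons or have $\ell_F\le\delta_j$. Assign to $F\in\mathcal F_j$ the level-$j$ window $I=(\tau,\tau+\delta_j]$ containing $t_F$. Define $A^j$ on $F$ to agree with the reference path of $L_I$. Let $A^0=p^0$, and let $\mathcal F_0$ consist of the whole range.

The splice at $I$ agrees with $A$ on $F$. To see this, note that $X_\tau$ is entered before time $t_F$, so it precedes $F$. If $\ell_F\le\delta_j$, every edge of $A$ numbered at most $\max F$ is left by time $\tau+2\delta_j$, so $X_{\tau+2\delta_j}$ follows $F$. Otherwise $F$ is a single edge of $A$, entered at time $t_F$, and the splice contains it.

Apply (7), with $c=\delta_j/\lambda$, to the interiors of the splice and the reference path. This gives

$$\sum_{e\in F}|A_e-A_e^j|\min\{\sigma_e^2,\delta_j/\lambda\}\le25\delta_j^2\qquad(F\in\mathcal F_j).\tag{9}$$

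For $j=0$, apply (7) directly to $A$ and $p^0$.

*Step 3: Entropies.* Let $N_j=|\mathcal F_j|$. Then $N_j-1$ counts the nonsingleton ranges with $\ell_F>\delta_j$. Hence

$$\sum_j\delta_jN_j\le4U+2\sum_{|F|>1}\ell_F\le4U+2DU.\tag{10}$$

The partition can be described by $2N_j$ bits, and its nondecreasing sequence of windows by $N_j+2^j$ bits. Together with the labels, these determine $A^j$. Thus $H(A^j)\le\eta_j+3\mathbb EN_j+2^j$. By (6) and (10),
$$\sum_j\delta_jH(A^j)\le KU\ln m.$$

*Step 4: Chaining.* Let $E_j=\{e:\sigma_e^2\le\delta_j/\lambda\}$, and let $\Delta_j$ be $A^{j-1}-A^j$ restricted to $E_{j-1}$. Then
$$p^0-A=\sum_{j=1}^D\Delta_j+z+z'.$$
Here $z'$ is $A^D-A$ restricted to $E_D$. The vector $z$ vanishes on $E_D$, and elsewhere $z_e=A_e^j-A_e$ for the first $j$ with $e\notin E_j$.

By (9), $\|S\Delta_j\|_\infty\le10\delta_j$ and $\|S\Delta_j\|^2\le K\delta_j^2(N_{j-1}+N_j)$. Lemma 1, applied to $\Delta_j^TSZ/(K\delta_j)$, gives
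$$\mathbb E\Delta_j^TSZ\le K\delta_j\Big(H(A^{j-1})+H(A^j)+\mathbb EN_{j-1}+\mathbb EN_j+\ln\frac1{\mathbb P(\Omega)}\Big).$$
These terms sum to at most $KU\ln(m/\mathbb P(\Omega))$.

If $z'_e\ne0$, then $\sigma_e\le5\delta_D\le10U/m$. Jensen's inequality gives $\mathbb E|Z_e|\le\alpha\ln(2/\mathbb P(\Omega))$, so the contribution of $z'$ obeys the same bound.

Finally, (9) and (10) give $\|z\|^2\le25\lambda\sum_j\delta_jN_j\le K\lambda U\ln m$. Both $z$ and $\Omega$ are determined by $Y$, so
$$\mathbb Ez^TSZ=\mathbb Ez^T(\hat W-\mu)\le\frac{\mathbb E\|z\|^2}{4\lambda}+\lambda\mathbb E\|\hat W-\mu\|^2.$$
Adding the three contributions proves (8). ■

### B. Analytic Performance Bounds

*Theorem 1:* Under Assumption 1, every balanced graph satisfies
$$\Phi(C)/K\le V(C)\le K\ln m\cdot\Phi(C)\qquad\text{for all }C>0.$$

*Proof:* The lower bound is Lemma 2. For the upper bound, set $\lambda=\Phi(C)/C$. Let $\psi(v)$ be the maximum of $\text{gain}-\lambda\,\text{cost}$ over chains from $s$ to $v$. For an edge $e$ from $u$ to $v$, put $\ell_e=\psi(v)-\psi(u)$.

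Appending the block $(e,e,0)$ to a chain shows that $\ell_e\ge0$. Appending $(p,q,c)$ proves (7). By (3), $\ell^TA=\psi(t)\le\Phi(C)$.

Apply Proposition 1 with $T=\Phi(C)$ and $\mathbb P(\Omega)=1$. Since $G$ is balanced, the left side of (8) is $J(0)-\mathbb EA^TW$. ■

*Remark 1:* For unit variances and $C\le1$, $\Phi(C)$ is $\sqrt C$ times the diameter of the path polytope, in agreement with the radius bound of [1]. Unlike that bound, $\Phi$ detects saturation. For two disjoint paths of $m/2$ edges each, $\Phi(C)=\sqrt{m\min\{C,1\}}$, whereas the radius bound is $\sqrt{mC}/2$.

*Remark 2:* Lemma 4 of [1] supports the two-path strategy by asserting that a rank-one covariance maximizes the expected norm of the projected estimate. Its proof applies concavity in the wrong direction: two equal eigenvalues give $\sqrt{\pi C}/2>\sqrt{2C/\pi}$. We do not use that lemma.

*Theorem 2:* Under Assumption 1, for arbitrary means and all $C>0$,
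$$B_{K\ln m}(C)-\sigma_{\max}/m\le J(C)\le B_{1/K}(C).$$

*Proof:* For the upper bound, draw a chain independently of $W$, include it in $Y$, and use Lemma 2.

For the lower bound, fix $\lambda>0$, and let $\kappa\ge1$ be specified below. Let $\psi(v)$ be the maximum of $\text{gain}-\lambda\,\text{cost}-\text{mean}/\kappa$ over chains from $s$ to $v$. Put $\ell_e=\psi(v)-\psi(u)+\mu_e/\kappa$. Appending blocks again proves $\ell\ge0$ and (7).

Let $g=(p^0-A)^TSZ$ and $T_k=2^{-k}m^3\sigma_{\max}$. On the event $\ell^TA>T_0$,
$$g\le\|SZ\|_1\le\ell^TA+\|SZ\|_1^2/(4T_0),$$
and the last term has expectation at most $\sigma_{\max}/(4m)$.

Apply Proposition 1 to the events $\{T_{k+1}<\ell^TA\le T_k\}$ for $k<n$, and to $\{\ell^TA\le T_n\}$. Multiply by their probabilities, and use $x\ln(1/x)\le rx\ln m+m^{-r}$. Summing and letting $n\to\infty$ gives
$$\mathbb Eg\le K(r+1)\ln m\cdot\mathbb E\ell^TA+KT_0m^{-r}+\frac{\sigma_{\max}}{4m}+\lambda C.$$
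For a large constant $r$ and $\kappa=K(r+1)\ln m$, this is at most $\kappa\mathbb E\ell^TA+\kappa\lambda C+\sigma_{\max}/m$.

Now $\mathbb Eg=\mathbb E\mu^TA-\mathbb EA^TW$ and $\kappa\ell^TA=\kappa\psi(t)+\mu^TA$. Therefore
$$\mathbb EA^TW\ge-\kappa(\psi(t)+\lambda C)-\sigma_{\max}/m.$$
Take the supremum over $\lambda$ and use (4). ■

### C. Information Optimization

*Theorem 3:* Given rational $\mu_e$, $\sigma_e^2$, $C$, and $\kappa>0$, one can compute in polynomial time a random chain of expected cost at most $C$ with
$$\mathbb E[\text{mean}-\kappa\,\text{gain}]\le B_{\kappa/8}(C).$$
For a balanced graph, one can compute a single chain of cost at most $C$ and gain at least $\Phi(C)/16$.

The proof is in the Appendix. On a balanced graph satisfying Assumption 1, the sensors of Lemma 2 for this chain have value at least $V(C)/(K\ln m)$.

## V. Upfront and Sequential Information in the Gaussian Case

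For balanced Gaussian graphs, Theorem 1 and Lemma 2 already give $V\le K\ln m\cdot V_G$. To reach the sharp order, we let one low-rank measurement account for several consecutive scales.

*Theorem 4:* Let $G$ be balanced, with $m\ge16$ independent Gaussian weights. For all $C>0$,
$$V_S(C)\le V(C)\le K\frac{\ln m}{\ln\ln m}\,V_G(C).$$
If all variances are equal, the factor can be replaced by $K\sqrt{\ln m\,\ln\ln m}$.

*Proof:* By symmetry we may write $W=\mu-SZ$, so the value of a strategy is $\mathbb EA^TSZ$. For a set $F$ of edges, let $S_F$ be $S$ with the entries outside $F$ set to zero.

*Step 1: The potential.* Let $U=V_G(C)$ and $\lambda=U/C$, and define
$$\psi(v)=\max_{0\preceq\Lambda\preceq S^2}\big\{w(\Lambda^{1/2}P_{sv})-\lambda\,\mathrm{Tr}\,\Lambda\big\}.$$
Scaling $\Lambda$ as in (3) gives $\psi(t)\le U$. Paths into $u$ and paths out of $u$ use disjoint edges, so designs for them can be combined block-diagonally. Thus, whenever $P_{uv}$ is nonempty and $0\preceq\Lambda\preceq S^2$,

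$$w(\Lambda^{1/2}P_{uv})\le\psi(v)-\psi(u)+\lambda\,\mathrm{Tr}\,\Lambda.\tag{11}$$

In particular, $\psi$ is nondecreasing. Apply Lemma 3 to $G$, $\psi$, and $A$, with $D=\lceil\log_2m\rceil$. Let $E(I)$ be the set of edges whose starting potential lies in $I$.

A *node* $\nu$ consists of a window $I_\nu$ and values, of positive joint probability, for the labels of $I_\nu$ and its ancestors. The path $A$ *visits* $\nu$ if its labels take these values. Put
$$\delta_\nu=|I_\nu|,\qquad\pi_\nu=\delta_\nu\,\mathbb P(A\text{ visits }\nu).$$
The nodes form a tree. The weights $\pi$ of the children of $\nu$ sum to $\pi_\nu$, and each is at most $\pi_\nu/2$.

Let $P_\nu=P(a,b)$, where $(a,b)$ is the label of $I_\nu$. If $A$ visits $\nu$, it agrees on $E(I_\nu)$ with its splice, which belongs to $P_\nu$. Using the measurement of Lemma 2 in (11) gives

$$R_{pq}(\delta_\nu/\lambda)\le13\delta_\nu\qquad(p,q\in P_\nu).\tag{12}$$

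Next, let $\Pi$ be an orthogonal projection of rank at most $k$, and suppose $\sigma_e^2\le\delta_\nu/(\lambda k)$ on $F$. Using $\Lambda=S_F\Pi S_F$ in (11) gives

$$w(\Pi S_FP_\nu)\le5\delta_\nu.\tag{13}$$

*Step 2: Groups of nodes.* Fix integers $n_0\ge n_1\ge\dots\ge2$, one for each level. We select certain nodes as *leaders*, beginning with the root. Let $\omega$ be a leader, and let $n=n_\omega$ be the integer for its level.

The *active set* $F_\omega$ consists of the edges of $E(I_\omega)$ that were active at the preceding leader, if any, and satisfy $\sigma_e^2\le\delta_\omega/(2\lambda n^4)$. An edge is *dropped* at the first leader where it fails this test. If $F_\omega$ is empty, the construction stops at $\omega$.

Otherwise, the *group* of $\omega$ consists of $\omega$ and its descendants $\nu$ of level less than $D$ with $\pi_\nu\ge\pi_\omega/n$. Children of group members that lie outside the group are its *exits*. Exits of level less than $D$ become leaders. If $A$ visits $\omega$, the windows of the exits it visits partition $I_\omega$.

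A group has at most $n(1+\log_2n)\le n^2$ members, each with $\delta_\nu\ge\delta_\omega/n$. Hence (13) applies at every member, for every $F\subseteq F_\omega$, with $k=2n^3$.

Fix a member $\nu$, and let $F=F_\omega\cap E(I_\nu)$. By projecting onto their span, we see that any $n$ points of $S_FP_\nu$ have width at most $5\delta_\nu$. Sudakov's inequality therefore yields a net of fewer than $n$ paths in $P_\nu$ that covers $P_\nu$ to within
$$\rho_\nu=K\delta_\nu/\sqrt{\ln n}$$
in the seminorm $\|S_F\,\cdot\|$. If $A$ visits $\nu$, let $r_\nu(A)$ be a net point within $\rho_\nu$ of $A$.

*Step 3: The increment of a group.* Suppose $A$ visits a leader $\omega$. Let $\underline A_\omega$ be $r_\nu(A)$ for the parent $\nu$ of $\omega$. At the root, use a fixed path instead.

If $\omega$ has a group, define $\overline A_\omega$ on $E(I')$, for the window $I'$ of each visited exit, to be $r_\nu(A)$ for the parent $\nu$ of that exit. Put
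$$y_\omega=S_{F_\omega}(\overline A_\omega-\underline A_\omega).$$
If $\omega$ has no group, put $y_\omega=0$. Let $\mathcal T_\omega$ be the set of possible values of $y_\omega$. We claim that

$$w(\mathcal T_\omega)\le K\delta_\omega,\qquad\text{and}\qquad\|y_\omega\|\le K\delta_\omega/\sqrt{\ln n_\omega}\ \text{ if }\omega\text{ is not the root}.\tag{14}$$

The norm bound follows by comparing both vectors with $A$ and adding the radii $\rho_\nu$. The values of $S_{F_\omega}\underline A_\omega$ have width at most $10\delta_\omega$, by (13) at the parent. At the root their width is zero.

It remains to treat $\overline A_\omega$. Consider the vectors $S_{F_\omega\cap E(I')}r$, where $\nu$ is a group member, $I'$ is a half of $I_\nu$, and $r$ is in the net of $\nu$. There are at most $2n^3$ of them. Let $\Pi$ project onto their span. Then
$$S_{F_\omega}\overline A_\omega=\Pi S_{F_\omega}A+\sum_{\text{visited exits}}\Pi S_{F_\omega\cap E(I')}\big(r_\nu(A)-A\big).$$
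The first term ranges over a set of width at most $5\delta_\omega$. For each triple $(\nu,I',r)$, define
$$f(Z)=\delta_\nu^{-1}\max_pZ^T\Pi S_{F_\omega\cap E(I')}(r-p),$$
where $p$ ranges over the members of $P_\nu$ within $\rho_\nu$ of $r$. Each $f$ has mean at most $5$, by (13), and is $K/\sqrt{\ln n}$-Lipschitz. So $\mathbb E\max f\le K$. The inner product of $Z$ with the sum over exits is at most $2\delta_\omega\max f$. This proves (14).

*Step 4: Summation.* Let $M_j\le2U$ be the total weight of the leaders of level $j$, and let $M=\sum_jM_j\ge2U$. Following each edge through the visited leaders gives
$$S(A-\underline A_{\rm root})=\sum_{\omega\text{ visited}}y_\omega+Sz+Sz'.$$
Here $z_e=(A-\underline A_\omega)_e$ if $e$ is dropped at $\omega$. If $e$ is never dropped, then $z'_e=(A-r_\nu(A))_e$ for a node $\nu$ of level $D-1$. All other entries of $z$ and $z'$ vanish.

Since $\sigma_e|z'_e|\le\rho_\nu\le KU/m$, the contribution of $z'$ is at most $KU$.

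Apply (12) at the parent of $\omega$, or at $\omega$ itself if it is the root. It shows that at most $K\lambda n_\omega^4\delta_\omega$ of the edges dropped at $\omega$ have $z_e\ne0$. Let $n_*$ bound $n_\omega$ over the leaders that drop an edge. Then
$$\mathbb Ez^TSZ=\mathbb Ez^T(\mu-\hat W)\le\sqrt{C\,\mathbb E\|z\|^2}\le Kn_*^2\sqrt{UM}.$$

Finally, $y_\omega^TZ\le g_\omega(Z):=\max_{y\in\mathcal T_\omega}y^TZ$. The visited leaders of a level $j\ge1$ use disjoint edges and are determined by the labels of levels at most $j$. Lemma 1, concentration, and (14) give, for every $x>0$,
$$\mathbb E\sum_{\omega\text{ visited, level }j}\big(g_\omega-w(\mathcal T_\omega)\big)\le\frac{\eta_j}x+\frac{Kx\,\delta_jM_j}{\ln n_j}.$$
Optimize $x$, and sum over $j$ using (6) and the Cauchy–Schwarz inequality. Altogether,

$$\mathbb EA^TSZ\le K\Big[M+n_*^2\sqrt{UM}+\Big(U\ln m\sum_j\frac{M_j}{\ln n_j}\Big)^{1/2}\Big].\tag{15}$$

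*Step 5: Counting leaders.* Descend from the root to level $D$, choosing each child with probability proportional to its weight. The expected number of leaders met is $M/(2U)$. Let $\Theta$ be the total decrease of $\ln\pi$ along the descent. By the chain rule and (5),
$$\mathbb E\Theta\le D\ln2+\frac1{2U}\sum_I|I|\,H(L_I|L_{I^+})\le K\ln m.$$
Between a leader $\omega$ and the next leader, $\ln\pi$ decreases by more than $\ln n_\omega$.

For general variances, take every $n_j$ equal to $\max\{2,\lfloor(\ln m)^{1/8}\rfloor\}$. Then $M\le KU\ln m/\ln\ln m$, and each term of (15) has at most this order.

For a common variance $\sigma^2$, let $j_0$ be the first integer $j\ge0$ with $\delta_j<32\lambda\sigma^2$. Take $n_j=\lfloor(\delta_j/2\lambda\sigma^2)^{1/4}\rfloor$ for $j<j_0$, and $n_j=2$ otherwise. Leaders of level $j<j_0$ drop nothing and have $\ln n_j\ge(j_0-j)/K$. Leaders of level $j\ge j_0$ drop everything, so a descent meets at most one of them, and we may take $n_*=2$.

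A descent meets at most $\sqrt{\ln m}$ leaders with $0<j_0-j\le\sqrt{\ln m}$, and at most $1+K\Theta/\sqrt{\ln m}$ earlier ones. Hence $M\le KU\sqrt{\ln m}$. Moreover,
$$\sum_j\frac{M_j}{\ln n_j}\le KU\sum_{i=1}^D\frac1i\le KU\ln\ln m.$$
Substitution in (15) completes the proof. ■

## VI. Examples

Both examples have independent Gaussian weights of mean zero, and $d\ge2$. The first is a weighted variant of the recursive diamond graphs used in online network design [16].

*Example 1:* Let $G_0$ be a single vertex. Let $G_n$ consist of two parallel branches. Each branch is a *stem* of $2^n$ edges, each of variance $2^n$, followed by two copies of $G_{n-1}$ in series. Then $G_n$ has $2(4^n-2^n)$ edges. Each of its paths has $n2^n$ edges and variance at most $2\cdot4^n$.

Take $G=G_d$ and $C=d2^d$. We show that

$$V_S(C)\ge d2^d/\sqrt\pi,\qquad\Phi(C)\le2^{d+1},\qquad V_G(C)\le K2^d\ln d.\tag{16}$$

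Since $d$ has order $\ln m$, the factor in Theorem 1 and the general factor in Theorem 4 are both optimal, even with $V_S$ in place of $V$.

For the first claim, on entering a copy of $G_n$, the agent measures the difference between the two stems and takes the shorter. This uses capacity $2^n$ and saves $2^n/\sqrt\pi$. It enters $2^{d-n}$ such copies for each $n=1,\dots,d$.

For the second claim, cutting two paths at all their common vertices and removing the budgets can only increase the gain. If the paths use different branches of $G_n$, their gain is at most $2^{n+1}$. Otherwise it is at most $2\cdot2^n$ by induction.

For the third claim, we show by induction on $n\le d$ that any design $\Lambda$ on $G_n$ of trace $x2^n$ has value at most $2^n\phi_n(x)$, where
$$\phi_n(x)=1+50\ln(1+d^2x)+50n/d.$$
The case $n=0$ is trivial. If $x\le1/d$, the Cauchy–Schwarz inequality bounds the value by $2^n\sqrt{nx}\le2^n$.

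Otherwise, let the branches have traces $x_12^n\ge x_22^n$. Let $F_k$ be $2^{-n}\max p^T\Lambda^{1/2}Z$ over the paths $p$ in branch $k$. Induction and concavity give $\mathbb EF_k\le\phi_{n-1}(x_k)$. Each $F_k$ is $\sqrt2$-Lipschitz, so $\xi=F_2-F_1-\mathbb E[F_2-F_1]$ satisfies $\mathbb Ee^\xi\le e^4$.

Put $y=(1+d^2x_2)/(1+d^2x_1)\le1$. Using $u_+\le e^{u-1}$, we obtain
$$\begin{aligned}\mathbb E\max\{F_1,F_2\}&\le\phi_{n-1}(x_1)+\mathbb E(\xi+50\ln y)_+\\&\le\phi_{n-1}(x_1)+e^3y\\&\le\phi_{n-1}(x_1)+50\ln(1+y)\\&=1+50\ln(2+d^2x)+50(n-1)/d.\end{aligned}$$
This is at most $\phi_n(x)$ because $d^2x\ge d$. Taking $n=d$ and $x\le d$ proves (16).

*Example 2:* Let $G$ be the complete binary tree of depth $d$, with its leaves merged into $t$. Take unit variances and $C=d$. Measuring the difference between the two outgoing edges at each visited vertex gives $V_S(C)\ge d/\sqrt\pi$.

Fix an upfront design $\Lambda$. Call a vertex *heavy* if it is the root, or if the trace of $\Lambda$ on the edges below it is at least $d^{-2}$. There are at most $d^4$ heavy vertices.

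Split each path at its first vertex that is not heavy. There are at most $2d^4$ prefixes, and their estimated lengths have variance at most $d$. There are at most $2^d$ suffixes, and their estimated lengths have variance at most $1/d$. Hence
$$V_G(C)\le\sqrt{2d\ln(2d^4)}+\sqrt{2\ln2}.$$
Thus $V_S/V_G\ge\sqrt{\ln m/\ln\ln m}/K$ for large $d$. With Theorem 4, the worst-case ratio for equal variances is $(\ln m)^{1/2+o(1)}$.

## VII. Conclusion and Future Work

On balanced acyclic graphs with independent subexponential weights, two paths determine the value of side information up to a factor whose worst-case order is $\log m$. For Gaussian weights, the worst-case advantage of sequential or nonlinear information over upfront linear measurement has order $\log m/\log\log m$.

Several questions remain. For equal variances, our upper and lower bounds differ by a factor $\log\log m$. For unequal means, Theorem 2 gives no multiplicative guarantee. A polynomial-time algorithm using more than two paths might improve on Theorem 3. Our results do not cover correlated weights, graphs with cycles, or sensors restricted to single edges.

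## Appendix

*Proof of Theorem 3:* We build a polynomial list of blocks and then solve a linear program.

Restrict budgets to the grid $2^kC/(4m)$, $k\ge0$, up to its first value exceeding $\sigma_{\max}^2$. In an optimal random chain, replace each budget $c$ by the least grid value $c'\ge c/4$. Then $c'\le c/2+C/(4m)$. A chain has at most $m$ blocks, so the expected cost remains at most $C$. Each gain decreases by at most a factor $2$.

For a grid budget $c$, put $k_e=\min\{\sigma_e^2,c\}$. Consider each integer power $\rho$ of $2$ with $\min_ek_e/4\le\rho^2\le\sum_ek_e$. For each pair $u,v$, find $p,q\in P_{uv}$ that minimize $\mu^T(p+q)$ subject to
$$\sum_e|p_e-q_e|\,\lfloor2mk_e/\rho^2\rfloor\ge m.$$
This is a dynamic program whose state consists of the two current vertices and the sum so far, capped at $m$. Always advance the path that is earlier in a topological order, and advance both when they are at the same vertex. Every shared edge is then traversed by both paths in the same step, so the sum is computed correctly.

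A feasible pair has $R_{pq}(c)\ge\rho/2$, and we credit it with gain $\rho/2$. Conversely, every pair with $\rho\le R_{pq}(c)<2\rho$ is feasible. Add the blocks $(e,e,0)$ to the list; these can replace any block of zero gain. Every block of the original random chain can now be replaced from the list, with no greater mean and with credited gain at least one eighth of its original gain.

Regard the listed blocks as edges of an acyclic graph. Minimize the mean minus $\kappa$ times the credited gain over unit $s$–$t$ flows of cost at most $C$. A path decomposition of an optimal flow gives the required random chain.

On a balanced graph, its expected credited gain is at least $\Phi(C)/8$. For each chain in its support, of cost $xC$, divide the budgets by $\max\{1,x\}$ and the credited gain by $\max\{1,\sqrt x\}$. Since $\mathbb E\max\{1,\sqrt x\}\le2$, the best resulting chain has gain at least $\Phi(C)/16$. ■
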